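\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Eckart--Young theorem for bistochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F55; Secondary: 15B51, 60J10}
\keywords{bistochastic matrices; kernel methods; low rank approximation;
Markov chain compression; trace norm}

\begin{document}

\begin{abstract}
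The best rank-$r$ approximation of a bistochastic matrix is generally not
bistochastic. We determine the cost of keeping this constraint.
Every $N\times N$ bistochastic matrix has a bistochastic approximation of rank
$O(r^2\log^4N)$ whose trace norm error is $O(\log\log N)$ times the optimal
unconstrained error at rank $r$. The result requires no assumption on the
entries or the spectrum, retains symmetry, and extends to Markov chains with a
prescribed stationary distribution. The exponent $2$ and the factor
$\log\log N$ are both optimal, even for positive semidefinite matrices: rank
$r^{2-\alpha}$ can force a loss polynomial in $r$, and no rank polynomial in
$r\log N$ guarantees a loss $o(\log\log N)$. For bounded positive semidefinite
kernels the factor improves to $2+\epsilon$, where $2$ is optimal.
No such theorem holds in any other Schatten norm.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
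Many kernel methods normalize the kernel matrix of a dataset so that it
describes a Markov chain on the data \cite{CL,CH,Sinkhorn}. The normalized
matrix conserves mass, maps nonnegative vectors to nonnegative vectors, and has
its spectrum in the unit disk. These properties allow it to be iterated stably
and interpreted as a diffusion.

For large datasets the matrix must also be compressed, usually by low rank
approximation. The two operations are in conflict, because truncated singular
value decompositions and Nystr\"om approximations of a positive matrix can have
negative entries \cite{WGM}. The conflict is visible in the work of Vales and
Giannakis \cite{VG}, who use a partial Cholesky factorization to decompose
bistochastic kernel matrices with millions of rows. As they point out, their
approximation has the correct row and column sums but need not be bistochastic,
and their error bound carries an operator norm factor for this reason.

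This raises a question that precedes the choice of an algorithm. If a
bistochastic matrix is close to a matrix of low rank, is it comparably close to
a \emph{bistochastic} matrix of low rank? In this work we show that in the trace
norm the answer is yes. Up to logarithms the rank has to be squared, and the
error grows by a factor of order $\log\log N$. We also show that neither loss
can be avoided.

The rest of this section fixes the setting. Section \ref{sec:approx} outlines
the construction and relates it to earlier work. Section \ref{sec:error} states
the error bounds and Section \ref{sec:lower} the lower bounds, and
Section \ref{sec:conclusion} concludes. Appendix \ref{app:tools} collects four
auxiliary lemmas, and Appendix \ref{app:proof} contains the proofs of the main
results.

\subsection{Normalized kernels and Markov matrices}
Inequalities between vectors or matrices are entrywise, $\preceq$ is the positive
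semidefinite order, and $\circ$ is the entrywise product. We write
$\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ and
$\norm{\cdot}_*$ for the Frobenius and trace norms. The letter $C$ denotes an
absolute constant whose value may change.

For $N\geq2$ and a positive vector $h\in\Rbb^N$, let
$$\Mcal(h)=\{M\in\Rbb^{N\times N}:M\geq0,\ Mh=M^\top h=h\},\qquad
  H=\frac{\norm{h}^2}{\min_ih_i^2}\geq N.$$
The set $\Mcal(1_N)$ consists of the bistochastic matrices. In general,
$M\in\Mcal(h)$ means that $\diag(h)^{-1}M\diag(h)$ is a transition matrix with
stationary distribution $h_i^2/\norm{h}^2$. By the Schur test, every
$M\in\Mcal(h)$ has $\norm{M}=1$.

Let $K$ be a positive semidefinite kernel matrix with positive entries, and put
$D=\diag(K1_N)$ and $Q=\diag(KD^{-1}1_N)$. The two normalizations studied in
\cite{VG} are
\begin{equation}\label{eq:normalizations}
  L=D^{-1/2}KD^{-1/2},\qquad P=D^{-1}KQ^{-1}KD^{-1}.
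\end{equation}
The matrix $P$, due to Coifman and Hirn \cite{CH}, lies in $\Mcal(1_N)$, as does
the Sinkhorn normalization of $K$. The matrix $L$ lies in $\Mcal(D^{1/2}1_N)$,
with $H\leq N^2$ when $K$ has constant diagonal.

\subsection{Unconstrained approximation}
Let $\sigma_0\geq\sigma_1\geq\cdots$ be the singular values of $M$, and let
$[M]_r$ be its singular value decomposition (SVD) truncated to rank $r$.
The Eckart--Young--Mirsky theorem \cite{EY,Mirsky} gives our benchmark
$$\tau_r(M)=\min_{\rank X\leq r}\norm{M-X}_*
  =\norm{M-[M]_r}_*=\sum_{i\geq r}\sigma_i.$$

Each of the two constraints defining $\Mcal(h)$ is cheap on its own. The
marginal conditions cost nothing, since $h$ can be chosen as a leading left and
right singular vector. For nonnegativity, write
$(M-[M]_r)_{ij}=\langle a_i,b_j\rangle$ with
$\sum_i\norm{a_i}^2=\sum_j\norm{b_j}^2=\tau_r(M)$. Adding the matrix with entries
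$\norm{a_i}\norm{b_j}$ to $[M]_r$ gives a nonnegative matrix of rank at most
$r+1$ with error at most $2\tau_r(M)$. The difficulty lies in meeting both
constraints at once.

\section{Markov low rank approximation}\label{sec:approx}

\subsection{The construction}
We start from a splitting $M=F+E$, where $F$ has low rank and
$\norm{E}_*\leq\delta=\tau_r(M)$, and proceed in three steps.

First, we replace $E$ by a random projection with a small positive shift. For a
parameter $\eta\in(0,1]$ this gives a matrix $A$ of rank
$\rank F+O(\eta^{-2}\log N)$ such that
\begin{equation}\label{eq:sandwich}
  M\leq A\leq M+\eta\rho\rho^\top,\qquad\norm{M-A}_*\leq(2+\eta)\delta,
\end{equation}
where $\rho\geq0$ and $\norm{\rho}^2\leq2\delta$. The matrix $A$ is nonnegative
but carries too much mass. Removing an excess $\eta\delta$ by rescaling costs
$\eta\delta\norm{M}_*$, which can be of order $\eta\delta r$. We therefore take
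$\eta$ of order $1/r$, up to a logarithm, and this is the origin of the rank $r^2$.

Second, we deal with the uneven distribution of the excess. For $h=1_N$, the
excess in a single row can be of order $\eta\delta\sqrt N$. We assign to each row
and each column a random interval in a set of $\lceil\log_2H\rceil$ scales. Roughly, the
left endpoint is the logarithm of the size of the cluster containing the state.
The right endpoint is the scale beyond which its row or column can be discarded
at small cost. We let $\Theta_{ij}$ be the probability that the intervals of row
$i$ and column $j$ are disjoint, and set
$$S=A-A\circ\Theta.$$
The right endpoints are chosen so that the mass of $M$ that is discarded pays for
the excess that is kept. The interval structure gives $\Theta$ logarithmic rank,
and entrywise multiplication by $\Theta$ increases the trace norm by at most a
doubly logarithmic factor. This step is the main new ingredient of the upper bound.

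At this point $Sh$ and $S^\top h$ are at most $(1+t)h$ for a small $t>0$.
The third step restores the marginals by setting
\begin{equation}\label{eq:completion}
  \hat M=\frac{S}{1+2t}+\frac{bc^\top}{h^\top b},\qquad
  b=h-\frac{Sh}{1+2t},\qquad c=h-\frac{S^\top h}{1+2t}.
\end{equation}

\subsection{Related approaches}
Unconstrained trace norm approximation of kernel matrices is well understood,
and randomly pivoted Cholesky comes close to the optimal error \cite{CETW,Epperly}.
The bounds of \cite{VG} transfer its error from $K$ to $L$ and $P$, with factors
that depend on $N$ and on the smallest normalization constants. They concern a
fast algorithm whose output need not be nonnegative. Our bounds concern the
accuracy attainable inside $\Mcal(h)$.

The closest result that we know with a Markov output is due to Fornace and
Lindsey \cite[Theorem 3]{FL}. They compress the semigroup of a reversible chain
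to an induced chain on selected states. The trace norm error at time $t$ is
bounded by a constant times $1/t$, times the number of selected states, times a
Nystr\"om error of the inverse generator. Their approximation has nonnegative
factors, which is more than we require, but its error is not compared with the
spectral tail of the matrix being approximated. Altschuler et al.\ \cite{ABRN}
obtain positive Nystr\"om approximations of Gaussian kernels by making the
entrywise error smaller than the smallest entry. Low rank Markov chains are
estimated from trajectories in \cite{ZW,ZLWZ}, and nonnegative low rank
approximations are computed by alternating projections in \cite{SN,Budzinskiy}.

Several of our tools are borrowed. The first step uses the Johnson--Lindenstrauss
lemma \cite{JL} for entrywise approximation, as in \cite{UT}. The scales in the
second step are built with the reweighting theorem of Cohen et al.\ \cite{CLMMPS}.
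The third step adapts the rank one rounding of transport plans in \cite{AWR}.
The double logarithm comes, in both directions, from the logarithmic growth of
triangular truncation \cite{KP}. The quadratic lower bound uses random Cayley
graphs \cite{AR} and hypercontractivity \cite{Bonami,ODonnell}.

\section{Error bounds}\label{sec:error}

\subsection{General Markov matrices}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $M\in\Mcal(h)$ and $m=\lceil\log_2H\rceil$. For every integer $r\geq1$ and
every $\kappa\in[1,\sqrt r]$ there is $\hat M\in\Mcal(h)$, symmetric if $M$ is
symmetric, such that
$$\rank\hat M\leq\frac{Cr^2m^4}{\kappa^2},\qquad
  \norm{M-\hat M}_*\leq\bigl(250\kappa+6\lceil\log_2m\rceil\bigr)\tau_r(M).$$
\end{theorem}

Taking $\kappa=1$ gives the bound announced in the abstract. It also shows that
any low rank approximation can be made bistochastic without consulting the
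original matrix again.

\begin{corollary}\label{cor:repair}
Let $N\geq16$, and let $\tilde P$ be an $N\times N$ matrix of rank at most $r$.
There is a bistochastic matrix $\hat P$, depending only on $\tilde P$ and
symmetric if $\tilde P$ is, such that $\rank\hat P\leq Cr^2\log^4N$ and
$$\norm{P-\hat P}_*\leq C(\log\log N)\norm{P-\tilde P}_*
  \qquad\text{for every bistochastic }P.$$
\end{corollary}

\begin{remark}\
\begin{enumerate}
\item The bounds do not depend on the smallest entry, a spectral gap, or the
  coherence of the singular vectors. We have not optimized the constants or the
  power of $m$.
\item Corollary \ref{cor:repair} applies to the output of the algorithm of
  \cite{VG}. The Markov property therefore costs no additional kernel evaluations.
\item For symmetric $M$, Mirsky's inequality \cite{Mirsky} shows that the error
  bound also holds for $\sum_i\abs{\lambda_i(M)-\lambda_i(\hat M)}$, with the
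  eigenvalues of both matrices in descending order.
\end{enumerate}
\end{remark}

\subsection{Bounded kernels}
When the transition density is bounded, the second step of the construction can
be replaced by a diagonal scaling. This removes the double logarithm and retains
positive semidefiniteness.

\begin{theorem}\label{thm:bounded}
Let $M\in\Mcal(h)$ be positive semidefinite, and put
$\beta=\max_i\norm{h}^2M_{ii}/h_i^2$. Let $0\preceq F\preceq M$ with
$\rank F\leq r$, and let $0<\epsilon\leq1$. There is a positive semidefinite
$\hat M\in\Mcal(h)$ such that
$$\rank\hat M\leq r+\frac{C\beta\tr(M)\log N}{\epsilon^2},\qquad
  \norm{M-\hat M}_*\leq(2+\epsilon)\tr(M-F).$$
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item One can take for $F$ a partial Cholesky factorization of $M$, or
  $F=[M]_r$, for which $\tr(M-F)=\tau_r(M)$.
\item For both matrices in \eqref{eq:normalizations} we have
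  $1\leq\tr M\leq\beta\leq(\max K_{ij}/\min K_{ij})^2$. For a fixed continuous
  positive kernel on a compact set, which is the setting of \cite{VG}, and for
  fixed $\epsilon$, the rank is thus $r+O(\log N)$. The implied constant depends
  on the kernel, and in particular on its bandwidth.
  Theorem \ref{thm:main} has no such dependence.
\end{enumerate}
\end{remark}

\section{Lower bounds}\label{sec:lower}
All of our examples are positive semidefinite. The approximation $\hat P$ is not
required to be symmetric. We begin with the exponent of $r$.

\begin{theorem}\label{thm:quadratic}
Let $0<\alpha\leq1$ and $0<c<\alpha/4$. There is a constant $C_0=C_0(\alpha,c)$
such that, for infinitely many $r$, some positive semidefinite bistochastic
matrix $P$ of size $N\leq r^{C_0}$, with $\max_iNP_{ii}\leq r$, satisfies
$$\norm{P-\hat P}_*>r^c\,\tau_r(P)$$
for every bistochastic $\hat P$ of rank at most $r^{2-\alpha}$.
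\end{theorem}

The factor $\log\log N$ is needed even at a much larger rank.

\begin{theorem}\label{thm:loglog}
For infinitely many $N$ there are an integer $r\leq(\log N)^{3/2}$ and an
$N\times N$ positive semidefinite bistochastic matrix $P$ such that
$$\norm{P-\hat P}_*>\tfrac1{30}(\log\log N)\,\tau_r(P)$$
for every bistochastic $\hat P$ of rank at most $\exp(\frac14\sqrt{\log N})$.
\end{theorem}

The rank in Theorem \ref{thm:main} must also grow with $N$, already for $r=2$.

\begin{proposition}\label{prop:dimension}
For every $n\geq3$ there are positive semidefinite bistochastic matrices $P$ of
arbitrarily large size $N$ such that every bistochastic $\hat P$ of rank at most
$n-2$ satisfies $\norm{P-\hat P}_*>N^{1/(13n)}\tau_2(P)/(20n)$.
\end{proposition}

The last example concerns the constant in Theorem \ref{thm:bounded} and the
choice of norm. We denote the Schatten $p$-norm by $\norm{\cdot}_{S_p}$.

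\begin{proposition}\label{prop:schatten}
Let $d\geq4$, $N=2^d$ and $r=d+1$. There is an $N\times N$ positive semidefinite
bistochastic matrix $P$, with $\max_iNP_{ii}\leq4$ and $\rank P>r$, such that
every nonnegative $\hat P$ of rank at most $R$ satisfies
\begin{align*}
  \norm{P-\hat P}_*&\geq\Bigl[2-\frac{8(R+r)}N\Bigr]\tau_r(P),\\
  \norm{P-\hat P}_{S_p}&\geq
  \Bigl[\Bigl(\frac N{2(R+r)}\Bigr)^{1-1/p}-1\Bigr]\norm{P-[P]_r}_{S_p},
  \qquad1<p\leq\infty.
\end{align*}
\end{proposition}

\begin{remark}\
\begin{enumerate}
\item In Theorem \ref{thm:quadratic} we have $\log N=O(\log r)$. Hence rank
  $r^{2-\alpha}(\log N)^{O(1)}$ cannot guarantee an error factor
  $(\log N)^{O(1)}$ for any $\alpha>0$. Since $\beta\tr P\leq r^2$ in these
  examples, the term $\beta\tr M$ in Theorem \ref{thm:bounded} cannot be
  replaced by a smaller power of itself.
\item For $p>1$, Proposition \ref{prop:schatten} shows that any rank polynomial
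  in $r\log N$ can lose a power of $N$. This includes the Frobenius and
  operator norms.
\item The strict inequalities in the first three results survive the replacement
  of $P$ by $(1-\epsilon)P+\epsilon1_N1_N^\top/N$ for small $\epsilon$. These
  examples can therefore be taken to be kernel matrices with positive entries,
  equal to their own symmetric and Sinkhorn normalizations. We do not claim that
  they have the Coifman--Hirn form or come from a Gaussian kernel.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The spectral tail of a Markov matrix controls its trace norm distance to Markov
matrices of low rank with the same stationary distribution. For bistochastic
matrices the worst case cost is a squaring of the rank, up to logarithms, and a
factor of order $\log\log N$ in the error.

Three questions remain. At rank about $r^{2-\alpha}$, our bounds place the
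exponent of $r$ in the error factor between $\alpha/4$ and $\alpha/2$. We retain
positive semidefiniteness only in Theorem \ref{thm:bounded}, and do not know
whether it can be retained in Theorem \ref{thm:main}. Finally, our construction
factors a full residual matrix, and we do not give an implementation with cost
linear in $N$.

\appendix
\section{Auxiliary lemmas}\label{app:tools}

\begin{lemma}\label{lem:majorant}
For every $E\in\Rbb^{N\times N}$ and $0<\eta\leq1$ there are a vector $\rho\geq0$
and a matrix $E'$ of rank at most $C\eta^{-2}\log N$ such that
$$\norm{\rho}^2\leq2\norm{E}_*,\qquad E\leq E'\leq E+\eta\rho\rho^\top,\qquad
  \norm{E'}_*\leq(1+\eta)\norm{E}_*,$$
and row $i$ and column $i$ of $E$ have norm at most $\rho_i\norm{E}^{1/2}$.
If $E\succeq0$, we can take $\rho_i^2=E_{ii}$ and $E'\succeq0$.
\end{lemma}
\begin{proof}
Let $E=\sum_l\sigma_lu_lv_l^\top$ be an SVD, with $u_l=v_l$ if $E\succeq0$.
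Put $a_i=(\sqrt{\sigma_l}\,u_l(i))_l$, $b_i=(\sqrt{\sigma_l}\,v_l(i))_l$ and
$\rho_i=\max(\norm{a_i},\norm{b_i})$. Then $E_{ij}=\langle a_i,b_j\rangle$ and
$\sum_i\norm{a_i}^2=\sum_i\norm{b_i}^2=\norm{E}_*$. Row $i$ has squared norm
$\sum_l\sigma_l^2u_l(i)^2\leq\norm{E}\norm{a_i}^2$, and similarly for columns.

The inner product form of the Johnson--Lindenstrauss lemma \cite{JL} gives a
linear map $\Gamma$ into a space of dimension $O(\eta^{-2}\log N)$ with
$\abs{\langle\Gamma x,\Gamma y\rangle-\langle x,y\rangle}\leq
\frac\eta2\norm{x}\norm{y}$ for all $x,y$ among these $2N$ vectors, including
$x=y$. Set
$$E'_{ij}=\langle\Gamma a_i,\Gamma b_j\rangle+\tfrac\eta2\norm{a_i}\norm{b_j}.$$
The entrywise bounds follow directly. Since
$\norm{XY^\top}_*\leq\norm{X}_F\norm{Y}_F$, the two terms have trace norm at most
$(1+\eta/2)\norm{E}_*$ and $(\eta/2)\norm{E}_*$. Both are Gram matrices when
$a_i=b_i$.
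\end{proof}

The next lemma is a form of the reweighting theorem of \cite{CLMMPS}.
We include a proof for completeness.

\begin{lemma}\label{lem:reweight}
Let $V\subseteq\Rbb^N$ be a subspace of dimension at most $n$, and let $k>0$.
There is $w\in[0,1]^N$ such that $\sum_{i:w_i<1}h_i^2\leq k$ and
$$\abs{w_if_i}\leq h_i\sqrt{n/k}\,\norm{w\circ f}
  \qquad\text{for all }f\in V\text{ and all }i.$$
\end{lemma}
\begin{proof}
Write $V$ as the range of $U\in\Rbb^{N\times n}$ with rows $u_i^\top$, and let
$\alpha_i=nh_i^2/k$. For $\epsilon>0$ put
$G=\epsilon I+\sum_iv_iu_iu_i^\top$. The function
$\sum_i\alpha_i\log v_i-\log\det G$ attains its maximum on $(0,1]^N$, because it
tends to $-\infty$ as any $v_i\to0$. At a maximizer,
$v_iu_i^\top G^{-1}u_i\leq\alpha_i$, with equality if $v_i<1$. The left sides sum
to at most $n$, so $\sum_{i:v_i<1}h_i^2\leq k$. For $f=Ux$, the Cauchy--Schwarz
inequality gives
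$$v_if_i^2\leq\alpha_i\,x^\top Gx
  =\alpha_i\Bigl(\epsilon\norm{x}^2+\sum_jv_jf_j^2\Bigr).$$
Take a limit point $v$ of the maximizers as $\epsilon\to0$, and set
$w_i=\sqrt{v_i}$.
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $x_i,y_j\in\{1,\ldots,m\}$, and let $T_{ij}$ equal $1$ if $y_j>x_i$ and $0$
otherwise. Then $\norm{T\circ X}_*\leq\lceil\log_2m\rceil\norm{X}_*$ for every $X$.
\end{lemma}
\begin{proof}
This is the dyadic argument for triangular truncation \cite{KP}. Split the
support of $T$ according to the most significant binary digit at which $x_i-1$ and $y_j-1$
differ. Each of the $\lceil\log_2m\rceil$ parts is a union of rectangles, indexed
by the common prefix, with disjoint row sets and disjoint column sets. Give the
rectangles independent random signs. The restriction of $X$ to their union is
then $\Ebb D_1XD_2$ for diagonal matrices $D_1,D_2$ with entries in $\{0,\pm1\}$,
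so its trace norm is at most $\norm{X}_*$.
\end{proof}

\begin{lemma}\label{lem:completion}
Let $M\in\Mcal(h)$ and $t>0$. Suppose that $S\geq0$, that $Sh$ and $S^\top h$ are
at most $(1+t)h$, and that $S\geq M-Z$, where $\norm{Zh}$ and $\norm{Z^\top h}$
are at most $z\norm{h}$. Then the matrix $\hat M$ in \eqref{eq:completion}
belongs to $\Mcal(h)$ and
$$\norm{M-\hat M}_*\leq\norm{M-S}_*+2t\norm{M}_*+(2t+z)^2/t.$$
If $S\succeq0$, then $\hat M\succeq0$.
\end{lemma}
\begin{proof}
The hypotheses give $th\leq(1+2t)b\leq2th+Zh$, and the same for $c$ with
$Z^\top$ in place of $Z$. Since $h^\top b=h^\top c$, we have
$\hat M\in\Mcal(h)$. These inequalities also give
$\norm{b}\norm{c}/h^\top b\leq(2t+z)^2/t$. The error bound follows from
$M-S/(1+2t)=(M-S+2tM)/(1+2t)$. If $S\succeq0$, then $b=c$.
\end{proof}

\section{Proofs}\label{app:proof}

\subsection{General Markov matrices}

\begin{proof}[Proof of Theorem \ref{thm:main}]
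Scale $h$ so that $\min_ih_i=1$ and $\norm{h}^2=H$. Put $\delta=\tau_r(M)$, so
that $\norm{M}_*\leq r+\delta$. If $\delta=0$, take $\hat M=M$. If
$\kappa\delta\geq r$, take $\hat M=hh^\top/H$, whose error is at most
$r+\delta+1\leq3\kappa\delta$. We assume from now on that $0<\kappa\delta<r$,
and set
$$s=rm,\qquad\eta=\frac{\kappa}{8s},\qquad t=\frac{\kappa\delta}{s},\qquad
  F_0=[M]_r,\qquad F=[M]_{r+s},\qquad E=M-F,$$
with both truncations taken from the same SVD. Then $\norm{E}_*\leq\delta$,
$\norm{E}\leq\delta/s$ and $\norm{E}_F\leq\delta/\sqrt s$. Take $\rho$ and $E'$
from Lemma \ref{lem:majorant}. The matrix $A=F+E'$ satisfies \eqref{eq:sandwich}
and $\norm{A-F_0}_*\leq2\delta$. Row $i$ and column $i$ of $E$ have norm at most
$$\theta_i=\kappa\rho_i\sqrt{\delta/s},\qquad\text{and}\qquad
  \norm{\theta}\leq\kappa\delta\sqrt{2/s}.$$

\emph{Step 1: scales.}
Let $V$ be the sum of the row and column spaces of $F$, so that $\dim V\leq4s$.
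We construct vectors $1_N=w^0\geq w^1\geq\cdots\geq w^m=0$ such that, for every $l$,
\begin{gather}
  \sum_{j:w^l_j<1}h_j^2\leq2^{l+2},\label{eq:w1}\\
  \abs{w^l_jf_j}\leq h_j\sqrt{4s/2^l}\,\norm{w^l\circ f}
    \qquad\text{for all }f\in V\text{ and all }j,\label{eq:w2}\\
  \rho_j^2\leq2\delta h_j^2/2^l\qquad\text{whenever }w^l_j>0.\label{eq:w3}
\end{gather}
These hold for $l=0$ because $h_j\geq1$, and for $l=m$ because $H\leq2^m$.
For $0<l<m$, form $\tilde w$ from $w^{l-1}$ by setting to zero the entries with
$\rho_j^2>2\delta h_j^2/2^l$. The sum of $h_j^2$ over these entries is at most
$2^l$. Apply Lemma \ref{lem:reweight} to the subspace $\tilde w\circ V$ with
$n=4s$ and $k=2^l$, and let $w^l$ be the entrywise product of $\tilde w$ and the
resulting vector. Then \eqref{eq:w2} and \eqref{eq:w3} hold. The sum in
\eqref{eq:w1} has grown by at most $2^{l+1}$, so \eqref{eq:w1} holds too.

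\emph{Step 2: the mass of a truncated row.}
Fix $i$. Let $f$ and $g$ be row $i$ of $F$ and of $M$, so that $g\geq0$,
$g^\top h=h_i$ and $\norm{f-g}\leq\theta_i$. Write $\phi_l=\norm{w^l\circ f}$.
By \eqref{eq:w2},
$$\phi_l(\phi_l-\theta_i)\leq\langle w^l\circ g,w^l\circ f\rangle
  \leq\phi_l\sqrt{4s/2^l}\sum_jw^l_jg_jh_j.$$
The last sum is nonnegative, so it is at least
$\sqrt{2^l/(4s)}\,(\phi_l-\theta_i)_+$. Define
$\mu(l)=\sum_j(1-w^l_j)A_{ij}h_j$. Using \eqref{eq:sandwich}, \eqref{eq:w1} and
the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:mass}
  \mu(l)\leq h_i-\sqrt{2^l/(4s)}\,(\phi_l-\theta_i)_+
    +\eta\rho_i\sqrt{8\delta2^l}.
\end{equation}

\emph{Step 3: the interval of a row.}
Let $n_i\in\{1,\ldots,m\}$ be random with $\Pbb\{n_i>l\}=w^l_i$. Let $\ell$ be
the smallest index with $\phi_\ell\leq2\theta_i$, which exists since $\phi_m=0$.
If $\ell=0$, put $c_i=0$. Otherwise put $\alpha=2\theta_i/\phi_{\ell-1}\in[0,1)$
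and, independently of $n_i$, let $c_i$ equal $\ell-1$ with probability $\alpha$
and $\ell$ with probability $1-\alpha$. The interval of row $i$ is $[n_i,e_i]$,
where $e_i=\max(n_i,c_i)$. We claim that
\begin{equation}\label{eq:row}
  \Ebb\phi_{e_i}\leq4\theta_i,\qquad\Ebb\mu(e_i)\leq(1+t)h_i.
\end{equation}
The first bound holds because $\phi_l$ is nonincreasing in $l$ and
$\Ebb\phi_{c_i}\leq2\theta_i+2\theta_i$.

For the second, condition on an event $\{n_i=l\}$ of positive probability.
Then $w_i^{l-1}>0$, so $\rho_i^2\leq4\delta h_i^2/2^l$ by \eqref{eq:w3}.
If $l\geq\ell$, then $e_i=l$, and \eqref{eq:mass} gives
$\mu(l)\leq(1+\sqrt{32}\,\eta\delta)h_i\leq(1+t)h_i$. If $l<\ell$, then $e_i=c_i$.
Since $\alpha(\phi_{\ell-1}-\theta_i)\geq\theta_i$, the bound \eqref{eq:mass} gives
$$\Ebb\mu(c_i)\leq h_i-\theta_i\sqrt{2^\ell/(8s)}
  +\eta\rho_i\sqrt{8\delta2^\ell}=h_i,$$
by the choice of $\theta_i$ and $\eta$. This proves \eqref{eq:row}.

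\emph{Step 4: the mask.}
Repeat Steps 2 and 3 for the columns, with the same vectors $w^l$. This gives
intervals $[n'_j,e'_j]$, which we take to be independent of all row intervals.
Define the deterministic matrices
$$\Theta^{\mathrm{row}}_{ij}=\Pbb\{n'_j>e_i\}=\Ebb\,w_j^{e_i},\qquad
  \Theta^{\mathrm{col}}_{ij}=\Pbb\{n_i>e'_j\}=\Ebb\,w_i^{e'_j},$$
and let $\Theta=\Theta^{\mathrm{row}}+\Theta^{\mathrm{col}}$. The two events are
disjoint, because $n_i\leq e_i$ and $n'_j\leq e'_j$. Hence $0\leq\Theta_{ij}\leq1$.
The rows of $\Theta^{\mathrm{row}}$ and the columns of $\Theta^{\mathrm{col}}$
lie in the span of $w^1,\ldots,w^m$, so $\rank\Theta\leq2m$. Averaging
Lemma \ref{lem:triangle} over the intervals gives, for every $X$,
\begin{equation}\label{eq:schur}
  \norm{X\circ\Theta}_*\leq\Lambda\norm{X}_*,\qquad\Lambda=2\lceil\log_2m\rceil.
\end{equation}
By \eqref{eq:row}, row $i$ of $F\circ\Theta^{\mathrm{row}}$ has norm at most
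$4\theta_i$, and the same holds for column $i$ of $F\circ\Theta^{\mathrm{col}}$.
Therefore
\begin{equation}\label{eq:frobenius}
  \norm{F\circ\Theta}_F\leq8\norm{\theta}\leq8\kappa\delta\sqrt{2/s}.
\end{equation}
Let $S=A-A\circ\Theta\geq0$. Since $S\leq A-A\circ\Theta^{\mathrm{row}}$, the
second bound in \eqref{eq:row} gives $Sh\leq(1+t)h$. In the same way,
$S^\top h\leq(1+t)h$.

\emph{Step 5: error and rank.}
The matrix $F_0\circ\Theta$ has rank at most $2mr=2s$. Let $\Pi$ be the orthogonal
projection onto its range. By \eqref{eq:schur} and \eqref{eq:frobenius},
$$\norm{F_0\circ\Theta}_*\leq\norm{\Pi(F\circ\Theta)}_*+\norm{(F-F_0)\circ\Theta}_*
  \leq\sqrt{2s}\,\norm{F\circ\Theta}_F+\Lambda\delta
  \leq(16\kappa+\Lambda)\delta.$$
It follows that
$$\norm{M-S}_*\leq\norm{M-A}_*+\norm{F_0\circ\Theta}_*+\norm{(A-F_0)\circ\Theta}_*
  \leq(3+16\kappa+3\Lambda)\delta.$$
Since $A\geq M$, we have $S\geq M-Z$ with $Z=M\circ\Theta$, and
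$$\norm{Z}\leq\norm{F\circ\Theta}_F+\norm{E}_F\leq13\kappa\delta/\sqrt s=13t\sqrt s.$$
Apply Lemma \ref{lem:completion} with $z=13t\sqrt s$. As $\delta<r\leq s$, the two
additional error terms satisfy $2t\norm{M}_*\leq4\kappa\delta$ and
$(2t+z)^2/t\leq225\kappa\delta$. The total error is at most
$(248\kappa+3\Lambda)\delta$. Finally,
$$\rank\hat M\leq(2m+1)\bigl(r+s+C\eta^{-2}\log N\bigr)+1\leq Cr^2m^4/\kappa^2,$$
because $\log N\leq m$ and $\kappa^2\leq r$. If $M$ is symmetric, replace $\hat M$
by $(\hat M+\hat M^\top)/2$. This at most doubles the rank and does not increase
the error.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:repair}]
Let $M$ be a bistochastic matrix nearest to $\tilde P$ in the trace norm. By
convexity it can be taken symmetric if $\tilde P$ is. For every bistochastic $P$,
$$\tau_r(M)\leq\norm{M-\tilde P}_*\leq\norm{P-\tilde P}_*,\qquad
  \norm{P-M}_*\leq2\norm{P-\tilde P}_*.$$
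Apply Theorem \ref{thm:main} to $M$ with $\kappa=1$.
\end{proof}

\subsection{Bounded kernels}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
We may assume that $\delta=\tr(M-F)>0$. Put $\chi=\sqrt{\beta\tr M}$ and
$\eta=\epsilon/(23\chi)$, and note that $1\leq\tr M\leq\chi$.
Lemma \ref{lem:majorant}, applied to $E=M-F$, gives $A=F+E'\succeq0$ satisfying
\eqref{eq:sandwich}, with $\norm{\rho}^2=\delta$ and $A_{ii}\leq2M_{ii}$. Define
$$\xi_i=\eta\rho_i\sqrt\delta\,\norm{h}/h_i,\qquad\Xi=\diag(\xi),\qquad
  \Delta=(I+\Xi)^{-1},\qquad S=\Delta A\Delta\succeq0.$$
Then $Ah\leq(I+\Xi)h$, so $Sh\leq\Delta Ah\leq h$. From
$A-S=(I-\Delta)A+\Delta A(I-\Delta)$ and
$\sum_i\xi_i^2A_{ii}\leq2\beta\eta^2\delta^2$ we get
$$\norm{A-S}_*\leq2\norm{\Xi A^{1/2}}_F\norm{A^{1/2}}_F\leq4\eta\delta\chi.$$
Moreover $S\geq\Delta M\Delta\geq M-Z$ for the symmetric matrix $Z=\Xi M+M\Xi$,
and $\norm{Zh}\leq2\norm{\Xi h}=2\eta\delta\norm{h}$.
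Lemma \ref{lem:completion} with $t=\eta\delta$ and $z=2t$ gives a positive
semidefinite $\hat M\in\Mcal(h)$ with
$$\norm{M-\hat M}_*\leq(2+\eta+4\eta\chi+2\eta\chi+16\eta)\delta
  \leq(2+\epsilon)\delta.$$
Its rank is at most $r+C\eta^{-2}\log N+1$.
\end{proof}

\subsection{The quadratic lower bound}
We use matrices indexed by the cube $\{-1,1\}^d$, of size $q=2^d$. The
\emph{kernel} of such a matrix $Y$ is the function $qY_{zz'}$. We write
$\overline Y$ for its mean and $\abs{Y}_p$ for its $L^p$ norm under the uniform
distribution on pairs $(z,z')$. Thus $\abs{Y}_2=\norm{Y}_F$ and
$\abs{\overline Y}\leq\norm{Y}$.

Let $J_n=1_n1_n^\top/n$, and let $U$ be the matrix with kernel
$u=\langle z,z'\rangle/d$. It is positive semidefinite, has rank $d$, and
satisfies $U1_q=0$. For $\abs{\gamma}\leq1$, let $T_\gamma$ be the noise
operator, with kernel $\prod_l(1+\gamma z_lz'_l)$. It is symmetric and
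bistochastic, and
$$T_\gamma T_{\gamma'}=T_{\gamma\gamma'},\qquad
  \tr(T_\gamma J_q)=1,\qquad\tr(T_\gamma U)=\gamma.$$
The matrix $T_{-1}$ is the permutation $z\mapsto-z$.

\begin{lemma}\label{lem:hyper}
Let $0<\gamma<1$ and $\vartheta=(1-\gamma)/(1+\gamma)$. For every $q\times q$
matrix $Y$,
$$\abs{\tr(T_{-\gamma}Y)}\leq\sqrt{\rank Y}\,
  \abs{Y}_1^\vartheta\norm{Y}_F^{1-\vartheta}.$$
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt\gamma$. Since $T_{-\gamma}=T_\sigma T_{-1}T_\sigma$, the left
side is at most
$\norm{T_\sigma YT_\sigma}_*\leq\sqrt{\rank Y}\,\abs{T_\sigma YT_\sigma}_2$.
The kernel of $T_\sigma YT_\sigma$ is the image of the kernel of $Y$ under the
noise operator with parameter $\sigma$ on $\{-1,1\}^{2d}$. By Bonami's inequality
\cite{Bonami}, \cite[Chapter 9]{ODonnell}, this operator is a contraction from
$L^{1+\sigma^2}$ to $L^2$. H\"older's inequality gives
$\abs{Y}_{1+\gamma}\leq\abs{Y}_1^\vartheta\abs{Y}_2^{1-\vartheta}$.
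\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
Fix $\gamma>0$ with $\alpha/4-3\gamma>c$. Let $n\to\infty$ through powers of two.

\emph{Step 1: a graph.}
Let $k=\lceil n^{\alpha/2}\rceil$. Consider the Cayley graph of
$\mathbb F_2^{\log_2n}$ generated by $k$ distinct random nonzero elements. Each
nontrivial eigenvalue is a sum of $k$ signs sampled without replacement, with
mean $-k/(n-1)$. By Hoeffding's inequality \cite[Section 6]{Hoeffding}, it deviates
from its mean by more than $2\sqrt{k\log n}$ with probability at most $2n^{-2}$.
Hence there is a simple $k$-regular graph whose adjacency matrix $G$ has all
nontrivial eigenvalues of modulus at most $\nu-1$, where $\nu=2\sqrt{k\log n}+2$.
Put $Z_1=G/k$ and $Z_0=(nJ_n-G-I)/(n-k-1)$. Then
\begin{align*}
  \norm{Z_1-J_n}&\leq\lambda_1=\nu/k=n^{-\alpha/4+o(1)},\\
  \norm{Z_0-J_n}&\leq\lambda_0=\nu/(n-k-1)=n^{\alpha/4-1+o(1)}.
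\end{align*}

\emph{Step 2: the matrix.}
Choose
$$p=\Bigl\lceil\frac{\gamma\log n}{2\log(2/\gamma)}\Bigr\rceil,\qquad
  d=\lceil8pn^{1/p}/\gamma^2\rceil.$$
Since $n^{1/p}\leq(2/\gamma)^{2/\gamma}$, we have $d=O(\log n)$, with a constant
depending on $\gamma$. Let $W$ have kernel $(2u/\gamma)^{2p}$. It is positive
semidefinite by the Schur product theorem, and
$\tr W=(2/\gamma)^{2p}=n^{\gamma+o(1)}$. Its row sums have a common value $\omega$.
The moment bound $\Ebb u^{2p}\leq(2p/d)^p$ gives $\omega\leq1/n$. Define
$$F=\Bigl(1-\frac kn-\omega\Bigr)I_n\otimes\Bigl(J_q+\frac U2\Bigr)
  +\frac Gn\otimes\Bigl(J_q+\frac{2U}\gamma\Bigr),\qquad P=F+J_n\otimes W.$$
The matrix $P$ is symmetric with unit row sums. It is nonnegative, because
$1+u/2>0$ and $1+v+v^{2p}\geq0$ for all real $v$. Since $\norm{G}/n\to0$, the
coefficients of $J_q$ and of $U$ in $F$ are positive definite for large $n$, and
then $P\succeq0$. Let $r=n(d+1)=n^{1+o(1)}$. We have $\rank F\leq r$, so
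$\tau_r(P)\leq\tr W$. The size $N=nq$ is polynomial in $r$, and
$NP_{ii}\leq3n/2+\tr W\leq r$.

\emph{Step 3: the obstruction.}
Let $\hat P$ be bistochastic of rank at most $r^{2-\alpha}$, and put $X=\hat P-F$
and $x=\norm{X}_*$. View $X$ as an $n\times n$ array of $q\times q$ blocks
$X_{ij}$. For an $n\times n$ matrix $Z$, let $X_Z=\sum_{i,j}Z_{ij}X_{ij}$.
The identity $\langle X_Z,T\rangle=\langle X,Z\otimes T\rangle$ gives
$\norm{X_Z}_*\leq\norm{Z}x$. The matrix $Y=X_{J_n}$ is a compression of $X$, and
$$\rank Y\leq2r^{2-\alpha},\qquad\norm{Y}_F\leq x,\qquad\overline Y=\omega.$$

On the edges of the graph we have $F_{Z_1}=J_q+2U/\gamma$, so
$\tr(T_{-\gamma}F_{Z_1})=-1$. As $\hat P\geq0$, it follows that
\begin{equation}\label{eq:violation}
  1\leq\tr(T_{-\gamma}X_{Z_1})\leq\tr(T_{-\gamma}Y)+\lambda_1x.
\end{equation}
The first inequality also shows that $x\geq1$. On the blocks where $Z_0$ is
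nonzero, $F$ vanishes, so $X_{Z_0}\geq0$. The entrywise negative part of $Y$
therefore satisfies $\abs{Y_-}_1\leq\norm{Y-X_{Z_0}}_F\leq\lambda_0x$, and
$$\abs{Y}_1=\overline Y+2\abs{Y_-}_1\leq\omega+2\lambda_0x\leq3\lambda_0x.$$
Combining this with \eqref{eq:violation} and Lemma \ref{lem:hyper}, and using
$1-\vartheta\leq2\gamma$, we find
$$1\leq\Bigl[\sqrt{2r^{2-\alpha}}\,(3\lambda_0)^\vartheta+\lambda_1\Bigr]x
  \leq n^{-\alpha/4+2\gamma+o(1)}x.$$
Hence $\norm{P-\hat P}_*\geq x-\tr W\geq n^{\alpha/4-3\gamma-o(1)}\tr W$, which
exceeds $r^c\tau_r(P)$ for large $n$.
\end{proof}

\subsection{The remaining lower bounds}
It suffices to construct examples in $\Mcal(h)$ for a vector $h$ of positive
integers. Indeed, replace state $i$ by $h_i^2$ copies, giving $N=\norm{h}^2$
states. Let $V$ be the isometry whose column $i$ equals $1/h_i$ on the copies of
$i$ and zero elsewhere. Then $Vh=1_N$ and $V^\top1_N=h$. If $M\in\Mcal(h)$ is
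positive semidefinite, then $P=VMV^\top$ is positive semidefinite and
bistochastic, with $\tau_r(P)=\tau_r(M)$. Any bistochastic $\hat P$ gives
$\hat M=V^\top\hat PV\in\Mcal(h)$, with $\rank\hat M\leq\rank\hat P$ and
$\norm{M-\hat M}_*\leq\norm{P-\hat P}_*$.

We need two more matrices on the cube,
$$\Phi=(d/2-1)J_q+(d/2)U,\qquad\Omega=(I+T_{-1})/q.$$
The kernel of $\Phi$ is one less than the number of coordinates in which $z$ and
$z'$ agree. It equals $-1$ at $z'=-z$ and is nonnegative elsewhere, so
$\Phi+\Omega\geq0$. The matrix $\Omega$ has row sums $2/q$. Its only nonzero
eigenvalue is $2/q$, with multiplicity $q/2$.

\begin{proof}[Proof of Theorem \ref{thm:loglog}]
Let $n$ be large, $B=4^n$ and $d=2n(n+1)$, so that $q=B^{n+1}$. The state space
consists of $2n$ copies of the cube, denoted $\mathsf I_1,\ldots,\mathsf I_n$ and
$\mathsf J_1,\ldots,\mathsf J_n$. Put $h=1$ on each $\mathsf I_i$ and $h=B^j$ on
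$\mathsf J_j$. For $a>0$, let
$$M=F+a\,1_{2n}1_{2n}^\top\otimes\Omega,$$
where the symmetric matrix $F$ is defined as follows. Its blocks
$(\mathsf I_i,\mathsf J_j)$ and $(\mathsf J_j,\mathsf I_i)$ equal $a\Phi$ for
$j\leq i$, and its other off-diagonal blocks vanish. Each diagonal block has the
form $\iota J_q+U/2$, with the scalar $\iota$ chosen for that block so that
$Mh=h$. These scalars tend to $1$ as $a\to0$. We fix $a$ so small that $M\geq0$
and $F\succeq0$. Then $M\in\Mcal(h)$ is positive semidefinite, and
$\tau_r(M)\leq2na$ for $r=2n(d+1)$.

Let $\hat M\in\Mcal(h)$ have rank at most $2^n$, and put $x=\norm{\hat M-F}_*$.
We show that
\begin{equation}\label{eq:nlogn}
  x\geq\Bigl(\frac1{2\pi}-o(1)\Bigr)an\log n.
\end{equation}
We may assume that $x\leq an^2$, so that $\norm{\hat M-M}_*\leq2an^2$. Denote by
$\hat M_{ij}$ and $F_{ij}$ the blocks in position $(\mathsf I_i,\mathsf J_j)$.
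Averaging the equation $(\hat M-M)h=0$ over the rows in $\mathsf I_i$ gives
$$\sum_{j>i}B^j\,\overline{\hat M_{ij}}
  \leq\frac{2a}q\sum_{j>i}B^j+2an^2\Bigl(n+\sum_{j\leq i}B^j\Bigr)\leq5an^2B^i.$$
The nonnegative vector $\sum_{i<j}\hat M_{ij}1_q$ thus has mean at most $5an^3/B$.
Its entries are at most $10an^3/B$ on a set $\mathsf G$ containing at least half
of the cube. Define
$$t_{ij}=\sum_{z\in\mathsf G}(\hat M_{ij}-F_{ij})(z,-z).$$
For $j\leq i$ we have $t_{ij}\geq a\abs{\mathsf G}/q\geq a/2$. For $j>i$, the
number $t_{ij}$ is the trace of $\diag(1_{\mathsf G})\hat M_{ij}T_{-1}$. This
matrix is nonnegative, has rank at most $2^n$, and has row sums, hence spectral
radius, at most $10an^3/B$. Therefore $0\leq t_{ij}\leq10an^32^{-n}$ for $j>i$.

The $n\times n$ matrix with entries $1/(i-j+1/2)$ has norm at most $\pi$, being a
Toeplitz matrix whose symbol has constant modulus $\pi$. Pair its tensor product
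with $\diag(1_{\mathsf G})T_{-1}$ against the $(\mathsf I,\mathsf J)$ part of
$\hat M-F$. This gives
$$\pi x\geq\sum_{i,j}\frac{t_{ij}}{i-j+1/2}
  \geq\frac a2\sum_{i=1}^n\log i-20an^52^{-n},$$
which proves \eqref{eq:nlogn}. Consequently
$$\norm{M-\hat M}_*\geq x-2na\geq\Bigl(\frac1{4\pi}-o(1)\Bigr)(\log n)\,2na.$$
The size $N=\norm{h}^2$ satisfies $\log_2N=(6+o(1))n^2$, so
$\log\log N=(2+o(1))\log n$. For large $n$ we have
$r=(4+o(1))n^3\leq(\log N)^{3/2}$ and $\exp(\frac14\sqrt{\log N})\leq2^n$.
The theorem follows because $8\pi<30$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dimension}]
Let $B\geq16$ be an integer and $a=B^{-4n}$. Take $2n$ states, labeled
$1,\ldots,n$ and $1',\ldots,n'$, and define
$$h_i=B^{2i},\qquad h_{j'}=B^{2j}/a,\qquad v_i=B^i,\qquad v_{j'}=B^{-j}.$$
Let $E$ be the symmetric matrix with diagonal entries $2/B$, with
$E_{ij'}=-B^{i-j}$ for $j>i$, and with all other entries zero. It is diagonally
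dominant, so $S=\frac a2(vv^\top+E)$ is positive semidefinite. Also $S\geq0$, and
summing geometric series gives $Sh\leq(2aB^{3n}+8/15)h<h$. Put $b=h-Sh$,
$G=bb^\top/h^\top b$ and $M=S+G$. Then $M\in\Mcal(h)$ is positive semidefinite,
and $\tau_2(M)\leq\frac a2\tr E=2an/B$.

Suppose that $\hat M\in\Mcal(h)$ and $\norm{M-\hat M}_*\leq a/10$, and consider the
$n\times n$ matrix
$$T_{ij}=\frac2aB^{j-i}(\hat M-G)_{ij'}.$$
For $j\leq i$ we have $\abs{T_{ij}-1}\leq B^{j-i}/5$. The marginal conditions
force both $\hat M_{ij'}$ and $G_{ij'}$ to lie in $[0,h_i/h_{j'}]$, so
$\abs{T_{ij}}\leq2B^{i-j}$ for $j>i$. Summing over diagonals, $T$ is within
$16/75+2/15<1/2$ in operator norm of the lower triangular matrix of ones, whose
inverse has norm at most $2$. Hence $T$ is invertible and $\rank\hat M\geq n-1$.

Every member of $\Mcal(h)$ of rank at most $n-2$ therefore has error greater than
$a/10\geq B\tau_2(M)/(20n)$. It remains to note that
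$B^{12n}\leq\norm{h}^2\leq B^{13n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:schatten}]
Take $P=(\Phi+\Omega)/\zeta$ with $\zeta=d/2-1+2/N$. It is positive semidefinite
and bistochastic, with $NP_{zz}=d/\zeta\leq4$ and $\rank P\geq N/2>r$. Since
$\rank\Phi\leq r$, for $1\leq p\leq\infty$ we have
$$\zeta\norm{P-[P]_r}_{S_p}\leq\norm{\Omega}_{S_p}=(N/2)^{1/p-1}.$$
The matrix $X=\zeta\hat P-\Phi$ has rank at most $R+r$, and
$\zeta(\hat P-P)=X-\Omega$. As $\hat P\geq0$, we have
$\norm{X}_*\geq\tr(T_{-1}X)\geq1$. Hence $\norm{X}_{S_p}\geq(R+r)^{1/p-1}$, and the
triangle inequality gives the second claim.

For the first claim, let $\Pi$ be the orthogonal projection onto the sum of the
row and column spaces of $X$, so that $\tr(\Pi\Omega)\leq4(R+r)/N$. Keeping only
the two diagonal blocks defined by $\Pi$ does not increase the trace norm. Thus
$$\norm{X-\Omega}_*\geq\norm{X-\Pi\Omega\Pi}_*+\tr\bigl((I-\Pi)\Omega\bigr)
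  \geq2-2\tr(\Pi\Omega)\geq2-\frac{8(R+r)}N,$$
and the claim follows from $\zeta\tau_r(P)\leq1$.
\end{proof}

\end{document}
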